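# Score Estimation Error in Diffusion Models Accumulates Polynomially in the Number of Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein bounds for diffusion samplers usually multiply worst-case growth factors along the reverse trajectory. For multimodal data, the product is exponential in the dimension or in the separation of the modes. We show that, with probability $1-\delta$, the actual amplification is polynomial in $1/\delta$ and in the $\chi^2$-information between a data point and its noisy observation. For a mixture of $M$ Gaussians with a common isotropic covariance, this gives a polynomial in $M$ that is free of the dimension and the weights, and the separation enters only through its logarithm. For arbitrary covariances we obtain a quasi-polynomial bound. As in He et al. (2026), the score error only has to be Lipschitz and small in $L^2$. The results cover discretizations of the reverse SDE and of the probability-flow ODE, in variance-preserving (VP) and variance-exploding (VE) form.

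## 1. Introduction

A diffusion model turns noise into data by repeatedly evaluating a learned score (Ho et al., 2020; Song et al., 2021a,b). Every evaluation introduces an error, which the later steps may amplify.

He et al. (2026) study this accumulation by running the learned and the exact-score sampler with the same noise. They weight each error by a product of stepwise growth factors, called a gain. For general data in $\mathbb R^d$, their gain between noise levels $\sigma_k$ and $\sigma_K$ is $(\sigma_k/\sigma_K)^{\Theta(d)}$ (their Theorem 3.12 and Corollary 3.16). Their Gaussian-mixture bound (Theorem 3.7) has a correction proportional to $d$, with a constant that absorbs a product of growth factors over all steps.

Other Wasserstein analyses meet the same obstacle. Beyler & Bach (2025), Stéphanovitch (2026) and Vardanyan & Dalalyan (2026) use global curvature bounds, which for separated mixtures cost a factor exponential in the squared separation. Brosse & Dalalyan (2026) observe that the realized amplification can be much smaller, but their estimate is a posteriori. Total variation bounds for deterministic samplers avoid these exponentials, but they require a small Jacobian error (Li et al., 2024; Liang et al., 2025; Tang & Yan, 2025), or bounded second derivatives and a power of $d$ (Huang et al., 2024). An $L^2$ bound on the error alone is insufficient (Zhou, 2026).

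For stochastic samplers, a change of measure controls the output law without any gain (Chen et al., 2023; Li et al., 2025; see also Giapitzakis et al., 2026). It does not compare trajectories driven by the same noise, and it does not apply to the ODE.

We bound the Jacobian of the whole sampler at once. In normalized coordinates every denoising step is an expansion, and a transport inequality limits the total expansion by the information gained about the data. Our contributions are the following.

- For mixtures of $M$ Gaussians with a common isotropic covariance, the gain is polynomial in $M$ and dimension-free. For the ODE it is at most cubic in $M$, and at least linear in the worst case.
- For mixtures with arbitrary covariances, the gain is quasi-polynomial, without any separation condition.
- For general data, the gain is polynomial in the $\chi^2$-information, and hence in a covering number of the support.

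To our knowledge, these same-noise bounds are new for both the SDE and the ODE. For the ODE their Wasserstein consequences are also new, and they replace an exponential requirement on the score accuracy by a polynomial one for isotropic mixtures.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant and $\phi$ the standard Gaussian density.

**Forward Process** Write the data law as $p_0=\nu*\mathcal N(0,\sigma_*^2I_d)$ and let $X\sim\nu$. The choice $\sigma_*=0$ is always possible. The VE marginal at time $t$ is the law of $X+\sigma(t)G$, where $G\sim\mathcal N(0,I_d)$ is independent of $X$ and $\sigma(t)^2=\sigma_*^2+2t$. For VP we multiply the state by $e^t$ and take $\sigma_*\le1$. This gives the same form with $\sigma(t)^2=\sigma_*^2+e^{2t}-1$.

A reverse grid $\tau_0>\dots>\tau_K$ gives noise levels $\sigma_0>\dots>\sigma_K$. We assume $\sigma_K>0$, which allows $\tau_K=0$ when $\sigma_*>0$. Put $u_k=1/\sigma_k$. Let $\rho_k$ be the density of $Z_k=u_kX+G$, and write $\mathbb E_z$ for expectation given $Z_k=z$. By Tweedie's formulas,

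$$f_k(z):=z+\nabla\log\rho_k(z)=\mathbb E_z[u_kX],\qquad \Gamma_k(z):=\nabla f_k(z)=\operatorname{Cov}_z(u_kX)\succeq0 .$$

**Score Estimation** Let $s_k$ be the score of $X+\sigma_kG$ and let $s_k+e_k$ be its estimate. The normalized error is $\tilde e_k(z)=\sigma_ke_k(\sigma_kz)$.

**Sampling Methods** With independent standard Gaussians $\xi_k$, the learned sampler is

$$\hat y_{k+1}=\hat y_k+\beta_k(s_k+e_k)(\hat y_k)+\sqrt{v_k}\,\xi_k,\qquad \hat y_0\sim\mathcal N(0,\sigma_0^2I_d).$$

The oracle sampler $y_k$ has $e_k=0$, the same starting point and the same noise. For $\hat z_k=\hat y_k/\sigma_k$ the update reads

$$\hat z_{k+1}=c_ka_k\big(\hat z_k+h_k(f_k+\tilde e_k)(\hat z_k)\big)+\sqrt{1-c_k^2}\,\xi_k, \tag{1}$$

where the positive coefficients are determined by

$$h_k=\frac{\beta_k}{\sigma_k^2-\beta_k},\qquad c_k^2=1-\frac{v_k}{\sigma_{k+1}^2},\qquad c_ka_k(1+h_k)=\frac{\sigma_k}{\sigma_{k+1}}.$$

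Likewise $z_k=y_k/\sigma_k$. We consider samplers with $1\le a_k^2\le(1-h_k^2)^{-1}$, of two types:

- **ODE type:** $c_k=1$ for all $k$.
- **SDE type:** $h_k-h_k^2\le1-c_k^2\le h_k$ for all $k$.

DDIM on the levels $\sigma_k$ is the case $a_k=c_k=1$. DDPM is the case $a_k=1$, $c_k^2(1+h_k)=1$. The VP and VE exponential integrators of He et al., with the score evaluated at the start of each step, are also covered (Lemma B.1).

## 3. Main Results

We keep the assumption of He et al. on the score error, without its monotonicity requirements.

**Assumption 3.1** (Score error). Each $e_k$ is $L_k$-Lipschitz, and $\mathbb E|e_k(X+\sigma_kG)|^2\le\varepsilon_k^2$.

Set

$$\mathcal E=\sum_kh_k\sigma_k\varepsilon_k,\qquad \mathcal L=\sum_kh_k\sigma_k^2L_k,\qquad n=1+\sum_kh_k,\qquad h=\max_kh_k .$$

For small steps, $\mathcal L\approx\sum_k\beta_kL_k$ and $n\asymp1+\log(\sigma_0/\sigma_K)$. The $\varepsilon_k$ refer to the forward marginals, so the oracle must roughly follow these marginals. The next condition ensures this.

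**Assumption 3.2** (Grid with parameters $N\ge1$ and $0<\delta\le\frac12$). With $\ell=\log(100KN/\delta)$ and a sufficiently large absolute constant $C_0$,

$$C_0\,nh\,(\ell^2+d_*)\le1,\qquad \sigma_0^2\ge128\,\ell\,\mathbb E|X|^2 .$$

Here $d_*=0$ for DDIM and DDPM, and $d_*=d$ for the other samplers.

On a geometric grid, the first condition amounts to $K\gtrsim n^2(\ell^2+d_*)$. Assumption 3.1 is in force from now on.

**Definition 3.3** (Gain). A number $g\ge\delta^{-1/2}$ is a *gain at level $\delta$* if $g\mathcal E\le1$ implies

$$\mathbb P\big(|\hat y_K-y_K|>\sigma_K\,g\,\mathcal E\big)\le\delta .$$

**Lemma 3.4** (From gains to Wasserstein bounds). *Let $\nu$ be any mixture of Gaussians $\mathcal N(\mu,S)$ with $|\mu|\le R$ and $S\preceq\lambda I$, and put $\mathsf R=R+\sigma_K+\sqrt{d\lambda}$. Under Assumption 3.2, if $g$ is a gain at level $\delta$ and $g\mathcal E\le1$, then*

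$$W_2(\operatorname{Law}\hat y_K,\operatorname{Law}y_K)\le\|\hat y_K-y_K\|_{L^2}\le\sigma_K\,g\,\mathcal E+Ce^{2\mathcal L}n\,\mathsf R\sqrt{\delta\log(1/\delta)} . \tag{2}$$

The case $\lambda=0$ covers every boundedly supported $\nu$. It remains to bound the gain. Table 1 summarizes the results, which are proved in Appendix A.

*Table 1.* Gains, up to a factor $Cn\ell^{3/2}e^{10\mathcal L}$.

| Data | Gain |
|---|---|
| $M$ Gaussians, common isotropic covariance | $(M/\delta)^C$ (Thm. 3.5) |
| $M$ Gaussians, arbitrary covariances | $(KM/\delta)^{C\log(2+\chi)}$ (Thm. 3.7) |
| General | $(\mathsf N/\delta)^C$ (Thm. 3.9) |

### 3.1. Isotropic Gaussian Mixtures

**Theorem 3.5** (Polynomial gain). *Let $p_0=\sum_{i=1}^M\pi_i\mathcal N(\mu_i,\sigma_*^2I_d)$, and let Assumption 3.2 hold with $N=M$. Then*

$$g=Cn\ell^{3/2}e^{10\mathcal L}\times\begin{cases}M^3\delta^{-16},&\text{ODE type},\\ (M/\delta)^C,&\text{SDE type}\end{cases}$$

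*is a gain at level $\delta$. If $g\mathcal E\le1$, then (2) holds with $\mathsf R=\max_i|\mu_i|+\sigma_K$.*

*Remark 3.6.* Suppose $\mathcal L\le1$, fix $0<\eta\le\frac12$, and take $\delta=(\eta/Cn)^3$. Then

$$\mathcal E\le\Big(\frac{\eta}{nM\ell}\Big)^C\quad\Longrightarrow\quad W_2\le\eta\,\mathsf R .$$

One can take $n=O(\log(\ell\mathsf R/\sigma_K))$, and for DDIM or DDPM $K=O(n^2\ell^2)$. Thus the required score accuracy does not depend on $d$ and is polylogarithmic in $\mathsf R/\sigma_K$. A global curvature bound gives instead a gain of order $\exp(\Theta(\mathsf R^2/\sigma_K^2))$ in the worst case.

### 3.2. Gaussian Mixtures with Arbitrary Covariances

Now let $\nu=\sum_{i=1}^M\pi_i\mathcal N(\mu_i,S_i)$ with arbitrary $S_i\succeq0$, and put $\chi=\max_i\operatorname{tr}(S_i)/\sigma_K^2$.

**Theorem 3.7.** *Let Assumption 3.2 hold with $N=6M$ and $d_*=d$. For both types of sampler,*

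$$g=n\,e^{10\mathcal L}\,(KM/\delta)^{C\log(2+\chi)}$$

*is a gain at level $\delta$. In particular, (2) holds if $g\mathcal E\le1$.*

*Remark 3.8.* The components may overlap or be arbitrarily far apart, and their covariances need not commute. If all covariances of $p_0$ have spectrum in $[\sigma_*^2,\kappa\sigma_*^2]$, then $\chi\le d(\kappa-1)$. The exponent then grows only like $\log(d\kappa)$.

### 3.3. General Distributions

Both theorems follow from a bound for general data. Define

$$\mathsf N=\iint\frac{\phi(z-u_Kx)^2}{\rho_K(z)}\,dz\,\nu(dx)=1+\chi^2\big(P_{X,Z_K}\,\|\,P_X\otimes P_{Z_K}\big).$$

This is an effective number of modes at the final noise level.

**Theorem 3.9** (Information bounds the gain). *Let $\nu$ be arbitrary, and let Assumption 3.2 hold with some $N\ge\mathsf N$. Then*

$$g=Cn\ell^{3/2}e^{10\mathcal L}\times\begin{cases}N^3\delta^{-16},&\text{ODE type},\\ (N/\delta)^C,&\text{SDE type}\end{cases}$$

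*is a gain at level $\delta$.*

*Remark 3.10.* By Lemma B.5, $\mathsf N$ is at most $e^4$ times the number of balls of radius $\sigma_K$ needed to cover the support of $\nu$. For a support of radius $R$ and covering dimension $r$, the factor $(\sigma_k/\sigma_K)^{\Theta(d)}$ of He et al. is therefore replaced by $(2+R/\sigma_K)^{O(r)}$.

There are three costs. We need Assumption 3.2, and the factor $e^{\mathcal L}$ becomes $e^{10\mathcal L}$. Also, on a fixed grid the second term of (2) does not vanish with $\mathcal E$, although the grid condition depends on $\delta$ only logarithmically.

### 3.4. Lower Bounds for PF-ODE

Neither a polynomial factor in $M$ nor the second term of (2) can be removed.

**Proposition 3.11.** *Let $d=1$, and consider a sampler of ODE type under Assumption 3.2, with $N$ the number of atoms of $\nu$.*

*(a) If $\nu$ is uniform on $\{\sigma_K,2\sigma_K,\dots,M\sigma_K\}$, then any gain valid for all errors with $\mathcal L=0$ is at least $M/40$.*

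*(b) Let $\nu$ be uniform on $\{-R,R\}$. Let $10\delta\le\eta\le1$ and $R^2\ge8\sigma_K^2\log(50/\eta)$. There are errors with $\mathcal L\le1$ and $\mathcal E\le\eta^{3/2}$ for which $W_2(\operatorname{Law}\hat y_K,\operatorname{Law}y_K)\ge R\sqrt\eta/9$.*

*Remark 3.12.* By (b), a purely linear bound $W_2\le AR\mathcal E$ forces $A$ to be exponential in $R^2/\sigma_K^2$. Replacing the profiles $\varepsilon_k,L_k$ of the example by their maxima changes the bounds on $\mathcal E,\mathcal L$ only by constant factors. Hence Corollary 3.16 of He et al., whose gains for $d=1$ are polynomial in $\sigma_0/\sigma_K$, cannot hold in this setting. Its derivation replaces random Hessians by their expected norms inside a product.

## 4. Conclusion

With high probability, the amplification of score errors is controlled by the number of modes that the sampler has to resolve. This gives polynomial, dimension-free accumulation bounds for isotropic Gaussian mixtures, for both the SDE and the ODE.

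**Future Work.** We have not optimized the exponents. For the ODE, the best power of $M$ lies between 1 and 3. It also remains open whether the factor $\log(2+\chi)$ in Theorem 3.7 can be removed.

## A. Proof of Main Results

Assumption 3.2 makes $h\ell$ small. It also gives $a_k-1\le h_k^2$, $\prod_ka_k^d\le2$ and $\sigma_k/\sigma_{k+1}\ge e^{h_k/4}$. We use these facts without comment.

For a matrix $J$ whose inverse has singular values $t_j\in(0,1]$, define the *distortion*

$$\mathcal D(J)=\sum_j\Big(\log\frac1{t_j}-\frac{1-t_j^2}2\Big).$$

*Proof of Theorem 3.9.* We use the point representation of Appendix C and the event $\mathcal G$ of Lemma B.2.

**Step 1: the Jacobian.** For ODE type, put $(c_k^*,h_k^*)=(1,h_k)$. For SDE type, let $(c_k^*,h_k^*)$ be the DDPM coefficients for the same noise levels, so that $1+h_k^*=c_k^2a_k^2(1+h_k)^2$. In both cases,

$$h_k^*=h_k+O(h_k^2),\qquad c_k^*=c_ka_k+O(h_k^2). \tag{3}$$

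Let $A_k=I+h_k^*\Gamma_k(z_k)$. For ODE type, put $B_k=A_k$. For SDE type, work in $\mathbb R^{(K+1)d}$ with blocks $(z,\xi_0,\dots,\xi_{K-1})$. There we put $B_k=R_k\operatorname{diag}(A_k,I,\dots,I)$, where $R_k$ is the rotation

$$(z,\xi_k)\mapsto c_k^*\big(z+\sqrt{h_k^*}\,\xi_k,\ \xi_k-\sqrt{h_k^*}\,z\big).$$

Then $\mathcal D:=\mathcal D(B_{K-1}\cdots B_0)$ is a function of the oracle path. Steps 2–4 prove

$$\mathbb E[e^{\mathcal D/15};\mathcal G]\le CN^{1/5}\ \ \text{(ODE type)},\qquad \mathbb E[e^{\mathcal D/660};\mathcal G]\le CN\ \ \text{(SDE type)}. \tag{4}$$

Let $r_x=\phi(z_K-u_Kx)/\rho_K(z_K)$ and $\mathcal I=\int r_x^2\,\nu(dx)$. Lemma B.2, and Jensen's inequality for the probability measure $r_x\,\nu(dx)$, give

$$\mathbb E[\mathcal I;\mathcal G]\le2N,\qquad \int r_x^{1-\theta}\,\nu(dx)\ge\mathcal I^{-\theta}\quad(\theta>0). \tag{5}$$

**Step 2: ODE type.** Each step is smooth and strongly monotone, hence a diffeomorphism. Let $q$ be the density of $z_K$. Since $z_K$ determines the path, Lemma B.2 gives $q(z_K)\le2\rho_K(z_K)$ almost surely on $\mathcal G$.

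Put $\bar a=\prod_ka_k$. For fixed $x$, apply Lemma B.3 to $z_0\mapsto(z_K-u_Kx)/\bar a$, whose Jacobian is $A_{K-1}\cdots A_0$. On $\mathcal G$,

$$\Lambda=\frac{\phi((z_K-u_Kx)/\bar a)}{\bar a^d\,q(z_K)}\ge\frac{r_x}4 .$$

Integrating over $x$ and using (5) gives $\mathbb E[e^{\mathcal D/12}\mathcal I^{-1/4};\mathcal G]\le C$. Since $e^{\mathcal D/15}=(e^{\mathcal D/12}\mathcal I^{-1/4})^{4/5}\mathcal I^{1/5}$, Hölder's inequality proves (4).

**Step 3: DDPM.** This step uses a Jarzynski-type identity (Vaikuntanathan & Jarzynski, 2008) in place of the forward–backward decomposition of Lyons & Zheng (1988).

Fix $x$, and put $G_k=z_k-u_kx$ and $V_k=u_kx-f_k(z_k)$. Then

$$G_{k+1}=c_k\big(G_k-h_kV_k+\sqrt{h_k}\,\xi_k\big).$$

Define

$$\omega_*=\frac{\phi(G_0)}{\phi(z_0)},\qquad \omega_k^\pm=\frac{\phi(G_k\mp h_kV_k)}{\phi(G_k)}\det\big(I\pm h_k\Gamma_k(z_k)\big),$$

$$\mathcal W=\sum_k\log\omega_k^+,\qquad \mathcal M=\sum_k\sqrt{h_k}\langle V_k,\xi_k\rangle,\qquad Q=\sum_kh_k|V_k|^2 .$$

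We derive three inequalities.

First, consider the following diffeomorphism of $(z_0,\xi_0,\dots,\xi_{K-1})$. It subtracts $u_0x$ from the first block. For each $k$ in turn, it applies $G_k\mapsto G_k-h_kV_k$ to that block and then applies $R_k$. Finally it applies $(R_{K-1}\cdots R_0)^{-1}$. Its Jacobian is a product of orthogonal conjugates of the matrices $\operatorname{diag}(A_k,I,\dots,I)$, and has distortion $\mathcal D$. Rotations preserve $\phi$, so Lemma B.3 applies with $\Lambda=\omega_*e^{\mathcal W}$:

$$\mathbb E\big[\omega_*^{3/4}e^{3\mathcal W/4+\mathcal D/12}\big]\le1. \tag{6}$$

Second, consider the chain in which $-h_kV_k$ is replaced by $+h_kV_k$. Its path law has density $e^{2\mathcal M-2Q}$ with respect to that of the oracle. By Lemma C.2(a), the map $G_k\mapsto G_k+h_kV_k$ is injective on $\{z_k\in\Omega_k\}$, with Jacobian $I-h_k\Gamma_k\succ0$. It therefore pushes $\mathbf 1_{\{z_k\in\Omega_k\}}\omega_k^-\phi$ to a measure bounded by $\phi$. The weight $\omega_*$ makes $G_0$ standard Gaussian, and the noise step preserves $\phi$. By induction,

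$$\mathbb E\Big[\omega_*e^{2\mathcal M-2Q}\prod_k\omega_k^-;\mathcal G\Big]\le1 .$$

We have $\omega_k^+\omega_k^-=e^{-h_k^2|V_k|^2}\det(I-h_k^2\Gamma_k^2)$. On $\mathcal G$ the product of these determinants is at least $e^{-Cnh\ell^2}\ge\frac12$. Hence

$$\mathbb E\big[\omega_*e^{-\mathcal W+2\mathcal M-3Q};\mathcal G\big]\le2. \tag{7}$$

Third, integrating out the $\xi_k$ one at a time gives

$$\mathbb E\big[\omega_*^{1/2}e^{\mathcal M/2-Q/8}\big]=\mathbb E\,\omega_*^{1/2}\le1. \tag{8}$$

Hölder's inequality with weights $\frac4{55},\frac3{55},\frac{48}{55}$ combines (6)–(8) into

$$\mathbb E\big[e^{\mathcal D/165}D_K(x)^{6/11};\mathcal G\big]\le2,\qquad D_K(x):=\omega_*e^{\mathcal M-Q/2}. \tag{9}$$

Define $D_k(x)$ in the same way from the first $k$ steps, and let $\bar D_k=\int D_k(x)\,\nu(dx)$. The quantity $D_k(x)$ is the likelihood ratio, relative to the oracle, of the stationary chain $G_0\sim\phi$, $G_{j+1}=c_j(G_j+\sqrt{h_j}\xi_j)$. By reversibility, the path density of this chain is $\phi(G_k)$ times a function of the differences $G_j-c_jG_{j+1}=z_j-c_jz_{j+1}$. These do not involve $x$. Thus $D_k(x)\nu(dx)/\bar D_k$ is the posterior of $X$ given $Z_k=z_k$. In particular $D_K(x)=r_x\bar D_K$, and

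$$F_k:=\bar D_{k+1}/\bar D_k=\mathbb E_{z_k}\exp\big(\sqrt{h_k}\langle V,\xi_k\rangle-h_k|V|^2/2\big),\qquad V=u_kX-f_k(z_k).$$

Fix $z_k\in\Omega_k$. Jensen's inequality gives $F_k\ge e^{-h_k\operatorname{tr}\Gamma_k/2}\ge\frac12$, and $\mathbb E_{\xi_k}F_k=1$. With an independent posterior copy $V'$, Lemma C.2(b) gives

$$\mathbb E_{\xi_k}F_k^2=\mathbb E_{z_k}e^{h_k\langle V,V'\rangle}\le1+h_k^2\big(\mathbb E_{z_k}|V|^2e^{h_k|V|^2/2}\big)^2\le1+Ch_k^2\ell^2 .$$

Therefore $\mathbb E_{\xi_k}F_k^{-1}=1+\mathbb E_{\xi_k}[(F_k-1)^2/F_k]\le1+Ch_k^2\ell^2$. On $\mathcal G$ we also have $\bar D_0=\rho_0(z_0)/\phi(z_0)\ge e^{-1/4}$. It follows that $\mathbb E[\bar D_K^{-1};\mathcal G]\le2$.

Integrate (9) over $x$, use (5), and apply Hölder's inequality to

$$e^{\mathcal D/330}=\big(e^{\mathcal D/165}\bar D_K^{6/11}\mathcal I^{-5/11}\big)^{1/2}\,(\bar D_K^{-1})^{3/11}\,\mathcal I^{5/22}.$$

This yields $\mathbb E[e^{\mathcal D/330};\mathcal G]\le CN^{5/22}$, which implies (4) for DDPM.

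**Step 4: other samplers of SDE type.** Here $d_*=d$. We compare the oracle with DDPM on the same noise levels, which satisfies Assumption 3.2 with $C_0/4$ in place of $C_0$. Both have isotropic Gaussian transitions. By (3), their variances are of order $h_k$ and have ratio $1+O(h_k)$. Their means differ by $(c_ka_k-c_k^*)(z-f_k(z))$, and $|z-f_k(z)|^2\le\mathbb E_z|G|^2\le2d+4\ell$ on $\Omega_k$.

For Gaussians with variances $(1+\epsilon)v$ and $v$ and mean difference $m$,

$$1+\chi^2=(1-\epsilon^2)^{-d/2}\exp\Big(\frac{|m|^2}{(1-\epsilon)v}\Big).$$

On $\Omega_k$ this is at most $e^{Ch_k^2(d+\ell)}$. So the likelihood ratio of the two path laws, restricted to $\mathcal G$, has second moment at most 2 under DDPM. The Cauchy–Schwarz inequality and Step 3 give (4).

**Step 5: the error recursion.** Let $\Delta_k=\hat z_k-z_k$ and $\mathcal Y=\sum_kh_k|\tilde e_k(z_k)|$. Work on $\mathcal G$, and suppose $|\Delta_k|\le1/(n\ell^{3/2})$. By (1), (3) and Lemma C.2(b),

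$$\Delta_{k+1}=c_k^*(A_k\Delta_k+w_k),\qquad |w_k|\le\kappa_k|\Delta_k|+2h_k|\tilde e_k(z_k)|,$$

where $\kappa_k=2h_k\sigma_k^2L_k+Ch_k/n+C\ell h_k^2$. Note that $\sum_k\kappa_k\le2\mathcal L+C$.

For ODE type, put $x_k=\Delta_k$. For SDE type, put $x_0=0$ and $x_{k+1}=B_kx_k+R_k(w_k,0,\dots,0)$. The $\xi_k$-block of $x_k$ is zero, so the first block of $x_k$ is $\Delta_k$. In both cases, Lemma B.4 shows that

$$|\Delta_j|\le Ce^{10\mathcal L+\mathcal D}\,\mathcal Y\qquad\text{provided }|\Delta_k|\le1/(n\ell^{3/2})\text{ for all }k<j. \tag{10}$$

Lemma B.2 and Minkowski's inequality give $\mathbb E[\mathcal Y^2;\mathcal G]\le2\mathcal E^2$, so

$$\mathbb P\big(\mathcal G,\ \mathcal Y>3\mathcal E/\sqrt\delta\big)\le2\delta/9. \tag{11}$$

By (4), outside a part of $\mathcal G$ of probability at most $\delta/4$, we have $e^{\mathcal D}\le CN^3\delta^{-15}$ for ODE type and $e^{\mathcal D}\le(N/\delta)^C$ for SDE type. Also $\mathbb P(\mathcal G^c)\le\delta/20$. Hence, with probability at least $1-\delta$, the event $\mathcal G$ holds and the right side of (10) is at most $g\mathcal E/(n\ell^{3/2})$. If $g\mathcal E\le1$, induction on $j$ removes the proviso in (10) and gives $|\Delta_K|\le g\mathcal E$. $\square$

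*Proof of Theorem 3.5.* Here $\nu$ has at most $M$ atoms, so $\mathsf N\le M$ by Lemma B.5. Apply Theorem 3.9 and Lemma 3.4. $\square$

*Proof of Theorem 3.7.* Assume $g\mathcal E\le1$. Let $j$ be the last index with $\sigma_j^2\ge\max_i\operatorname{tr}S_i$, or $j=0$ if there is none. Split $\mathcal L=\mathcal L'+\mathcal L''$ into the contributions of $k<j$ and $k\ge j$.

If $j>0$, Lemma B.5 shows that the first $j$ steps form a sampler with $\mathsf N\le eM$. Theorem 3.9 with parameters $3M$ and $\delta/2$ gives, with probability at least $1-\delta/2$,

$$|\Delta_j|\le Cn\ell^{3/2}e^{10\mathcal L'}(M/\delta)^C\,\mathcal E .$$

For $j=0$ this is trivial.

For the remaining steps, use the component representation and its event $\mathcal G$. On this event, Lemma C.2(a) gives

$$|\Delta_{k+1}|\le a_k\big[(1+C\ell h_k+h_k\sigma_k^2L_k)|\Delta_k|+h_k|\tilde e_k(z_k)|\big].$$

If $j<K$, then $\sigma_{j+1}^2\le\chi\sigma_K^2$, so $\sum_{k\ge j}h_k\le C\log(2+\chi)$. Therefore

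$$|\Delta_K|\le2e^{\mathcal L''+C\ell\log(2+\chi)}(|\Delta_j|+\mathcal Y).$$

Inequality (11) also holds for this $\mathcal G$, and $\delta/2+\delta/20+2\delta/9<\delta$. Since $e^\ell=600KM/\delta$, the claim follows. $\square$

*Proof of Lemma 3.4.* We need a crude bound on the exceptional event. Let $\zeta_0=z_0$ and $\zeta_{k+1}=c_k\zeta_k+\sqrt{1-c_k^2}\,\xi_k$, and take $X$ independent of the sampler. Then $\zeta_k\sim\phi$ and $\zeta_k+u_kX\sim\rho_k$.

Put $m_k=(1+u_k^2\lambda)^{1/2}$ and $b_k=1-m_k^{-2}\le u_k\sqrt\lambda$. Averaging the denoisers of the components gives $|f_k(z)|\le u_kR+b_k|z|$. So $w_k=\hat z_k-\zeta_k$ satisfies

$$|w_{k+1}|\le c_ka_k\big[(1+h_kb_k)(1+h_k\sigma_k^2L_k)|w_k|+\Upsilon_k\big],$$

$$\Upsilon_k=h_ku_k\big(R+\sqrt\lambda|\zeta_k|+\sigma_k^2L_k|X|\big)+h_k|\tilde e_k(\zeta_k+u_kX)|+(a_k-1)|\zeta_k| .$$

Since $u_{k+1}\ge c_k(1+h_k)u_k$, convexity of the square gives

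$$m_{k+1}^2/m_k^2\ge c_k^2\big(1-b_k+b_k(1+h_k)^2\big)\ge c_k^2(1+h_kb_k)^2 .$$

Hence $|w_K|\le2e^{\mathcal L}m_K\sum_k\Upsilon_k/m_k$. We have $\sigma_Km_Ku_k/m_k\le1$, $\sigma_Km_K\le\mathsf R$ and $\sqrt d\sum_k(a_k-1)\le1$. The same estimates apply to the oracle. Thus

$$|\hat y_K-y_K|\le Ce^{2\mathcal L}n\mathsf R\,(\Upsilon+\mathcal Y'),$$

where $\Upsilon$ has sub-Gaussian norm at most 1 and $\|\mathcal Y'\|_{L^2}\le\mathcal E\le\sqrt\delta$. On an event of probability at most $\delta$, the integral of $\Upsilon^2$ is at most $C\delta\log(1/\delta)$. Together with Definition 3.3, this proves (2). $\square$

*Proof of Proposition 3.11.* (a) Take $\tilde e_0\equiv\mathcal E/h_0$ and no other errors. As $\mathcal E\to0$,

$$\frac{\Delta_K}{\mathcal E}\to\frac{dz_K/dz_0}{1+h_0\Gamma_0(z_0)}=\frac{\phi(z_0)}{q(z_K)\,(1+h_0\Gamma_0(z_0))}.$$

On $\mathcal G$ we have $q(z_K)\le2\rho_K(z_K)\le4/M$, so the limit is at least $M\phi(z_0)/8$. This exceeds $M/40$ on $\mathcal G\cap\{|z_0|\le1\}$, an event of probability greater than $\frac12$.

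(b) Choose $j$ with $\frac12\le\sum_{k<j}h_k\le1$. Put $\tilde e_k(z)=(\eta-|z|)_+$ for $k<j$, and $\tilde e_k=0$ afterwards. Since $\rho_k\le1$, we have $\mathcal L\le1$ and $\mathcal E\le\eta^{3/2}$.

Here $f_k(z)=u_kR\tanh(u_kRz)$. For $k<j$, Assumption 3.2 gives $u_kR\le\frac14$, so $|f_k(z)|\le|z|/16$. In these steps, a point of $[-\eta/4,0]$ moves right by at least $h_k\eta/2$. Positive points stay positive at every step. Hence

$$\mathbb P(\hat y_K>0)\ge\mathbb P(z_0>-\eta/4)\ge\tfrac12+0.09\,\eta .$$

The oracle law is symmetric, and Lemma B.2 gives

$$\mathbb P(|y_K|<R/2)\le\delta/20+2e^{-R^2/(8\sigma_K^2)}\le\eta/20 .$$

So under any coupling, $\hat y_K>0$ and $y_K\le-R/2$ occur together with probability at least $\eta/20$. Thus $W_2^2\ge R^2\eta/80$. $\square$

## B. Useful Lemmas

**Lemma B.1** (Exponential integrators). *For $0<h_k\le\frac12$, the VP and VE exponential integrators for the PF-ODE are of ODE type, and those for the reverse SDE are of SDE type.*

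*Proof.* Let $w=\sigma_k^2-\sigma_{k+1}^2$. Put $\psi=0$ for VE and $\psi=(e^{\tau_k}-e^{\tau_{k+1}})^2$ for VP. In the VP case $w=e^{2\tau_k}-e^{2\tau_{k+1}}$ and $e^t\ge\sigma(t)$, so $\psi\le(\sigma_k-\sigma_{k+1})^2$ in both cases. The ODE integrator has $(\beta_k,v_k)=((w+\psi)/2,0)$, and the SDE integrator has $(\beta_k,v_k)=(w+\psi,w)$.

With $\bar\sigma^2=\sigma_{k+1}^2-v_k$, the condition on $a_k$ is equivalent to

$$0\le2\beta_k-(\sigma_k^2-\bar\sigma^2)\le(\sigma_k-\bar\sigma)^2 .$$

The middle term is $\psi$ for the ODE. For the SDE it is $2\psi$, and $\sigma_k-\bar\sigma\ge2(\sigma_k-\sigma_{k+1})$. So the condition holds.

For the SDE, let $t=1-c_k^2=w/\sigma_{k+1}^2$. Then $\psi/\sigma_{k+1}^2\le t^2/4$, and $h_k-t=(1+h_k)\psi/\sigma_{k+1}^2\in[0,h_k^2]$. $\square$

The next lemma is a one-sided form of the density-ratio method of Li et al. (2024). The sets $\Omega_k$ are defined in Appendix C.

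**Lemma B.2** (Domination of the oracle). *Let Assumption 3.2 hold, with $d_*=d$ if the component representation is used. Define*

$$\mathcal G=\{\rho_0(z_0)\ge e^{-1/4}\phi(z_0)\}\cap\{z_k\in\Omega_k\text{ for all }k<K\}.$$

*Then $\mathbb P(\mathcal G^c)\le\delta/20$, and $\mathbb P(z_k\in A,\mathcal G)\le2\rho_k(A)$ for all $k\le K$ and all Borel sets $A$.*

*Proof.* By Jensen's inequality, $\log(\rho_0/\phi)(z)\ge u_0\langle z,\mathbb EX\rangle-u_0^2\mathbb E|X|^2/2$. A Gaussian tail bound shows that the first condition in $\mathcal G$ fails with probability at most $e^{-\ell}$.

Fix $k$ and drop it from the notation. Let $F(z)=a(z+hf(z))$, a diffeomorphism, and let $\bar\rho$ be the density of $a(1+h)uX+G$. With $U=uX-f(z)$,

$$\bar\rho(F(z))/\rho(z)=\mathbb E_z\exp\big(\tfrac12|G|^2-\tfrac{a^2}2|G-hU|^2\big),\qquad \mathbb E_z\langle G,U\rangle=-\operatorname{tr}\Gamma .$$

Jensen's inequality and $\log(1+t)\ge t-t^2/2$ for $t\ge0$ give

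$$\log\frac{\bar\rho(F(z))\det\nabla F(z)}{\rho(z)}\ge-\frac{a^2-1}2\mathbb E_z|G|^2-\Big(a^2h+\frac{a^2h^2}2-h\Big)\operatorname{tr}\Gamma-\frac{h^2}2\|\Gamma\|_F^2 .$$

By Lemma C.2, the right side is at least $-Ch_k^2(\ell^2+d_*)$ on $\Omega_k$. The noise step in (1) maps $\bar\rho$ to $\rho_{k+1}$.

Let $\mathcal G_k$ be defined like $\mathcal G$, using only $\Omega_0,\dots,\Omega_{k-1}$. By induction, the law of $z_k$ restricted to $\mathcal G_k$ is at most $e^{1/4+Cnh(\ell^2+d_*)}\rho_k\le2\rho_k$. By Lemma C.1,

$$\mathbb P(\mathcal G^c)\le e^{-\ell}+2\sum_{k<K}\rho_k(\Omega_k^c)\le5Ke^{-\ell}\le\delta/20.\qquad\square$$

The following lemma is the key estimate. Its first half is the interpolation argument behind the transport proof of the Prékopa–Leindler inequality (McCann, 1997; Feyel & Üstünel, 2010). Our Jacobians are not symmetric, so the concavity of $\log\det$ used there has to be replaced.

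**Lemma B.3** (Transport inequality). *Let $T$ be a $C^1$ diffeomorphism of $\mathbb R^m$ whose Jacobian at every point is a finite product of symmetric matrices $\succeq I$. Let $\zeta\sim\phi$ and $\Lambda=\phi(T(\zeta))\det\nabla T(\zeta)/\phi(\zeta)$. Then*

$$\mathbb E\big[\Lambda^{3/4}e^{\mathcal D(\nabla T(\zeta))/12}\big]\le1 .$$

*Proof.* Let $S=T^{-1}$ and $Y=\nabla S$, so that $\|Y\|_{\rm op}\le1$. The map $y\mapsto\frac34y+\frac14S(y)$ has Jacobian $W=\frac34I+\frac14Y$, whose symmetric part is at least $\frac12I$. It is therefore injective. By log-concavity of $\phi$,

$$1\ge\int\phi(y)^{3/4}\phi(S(y))^{1/4}\det W\,dy=\mathbb E[\Lambda^{3/4}e^\Psi],\qquad \Psi=\log\det W-\tfrac14\log\det Y .$$

It remains to show $\Psi\ge\mathcal D/12$, where $\mathcal D=-\log\det Y-\frac12\operatorname{tr}(I-Y^\top Y)$.

Write $Y=e^{-H_1}\cdots e^{-H_j}$ with symmetric $H_i\succeq0$. Join $I$ to $Y$ by the path of contractions solving $Y'=-YH$, where $H=H_i$ on the $i$-th unit time interval. Both $\Psi$ and $\mathcal D$ start at zero, and

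$$\Psi'=\tfrac3{16}\operatorname{tr}\big(W^{-1}(I-Y)H\big),\qquad \mathcal D'=\operatorname{tr}\big((I-Y^\top Y)H\big).$$

Let $\mathcal Q(x)=|x|^2-|Yx|^2$, a nonnegative quadratic form bounded by $|x|^2$. Given $x$, put $y=W^{-1}x$ and $p=y-Yy$, so that $x=y-p/4$. Since $W$ commutes with $Y$,

$$\langle x,W^{-1}(I-Y)x\rangle=\langle x,p\rangle=\tfrac12\mathcal Q(y)+\tfrac14|p|^2 .$$

By the triangle and Cauchy–Schwarz inequalities,

$$\mathcal Q(x)\le\big(\sqrt{\mathcal Q(y)}+|p|/4\big)^2\le\tfrac94\big(\tfrac12\mathcal Q(y)+\tfrac14|p|^2\big).$$

Applying this to the eigenvectors of $H$ gives $\Psi'\ge\frac3{16}\cdot\frac49\,\mathcal D'=\mathcal D'/12$. $\square$

The distortion bounds the operator norm, as in Carleman's determinant inequality. We need a version that is stable under perturbations.

**Lemma B.4** (Perturbed products). *Let $\|B_k^{-1}\|_{\rm op}\le1$ and $J=B_{K-1}\cdots B_0$. Let $j\le K$ and $\kappa_k,b_k\ge0$. Suppose $x_0=0$ and $|x_{k+1}-B_kx_k|\le\kappa_k|x_k|+b_k$ for $k<j$. Then*

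$$|x_j|\le\exp\Big(1+\mathcal D(J)+5\sum_{k<j}\kappa_k\Big)\sum_{k<j}b_k .$$

*Proof.* Since $|x_k|\le|B_kx_k|$, we can write $x_{k+1}=B_kx_k+w_k+w_k'$ with $|w_k|\le\kappa_k|B_kx_k|$ and $|w_k'|\le b_k$.

Next write $B_kx_k+w_k=\theta_kO_kB_kx_k$, where $0\le\theta_k\le1+\kappa_k$ and $O_k$ is a planar rotation, or a sign in dimension one. If either vector vanishes, take $O_k=I$ and $\theta_k=0$. Otherwise their unit vectors differ by at most $2\kappa_k$. So the nuclear norm satisfies $\|O_k-I\|_*\le4\kappa_k$. Put $O_k=I$ for $k\ge j$, and let $\tilde J=O_{K-1}B_{K-1}\cdots O_0B_0$.

The inverse of each factor is a contraction. Consequently, every product of consecutive factors $O_kB_k$ has norm at most $\|\tilde J\|_{\rm op}$, and

$$|x_j|\le e^{\sum\kappa_k}\|\tilde J\|_{\rm op}\sum b_k .$$

For the same reason, telescoping gives $\|\tilde J^{-1}-J^{-1}\|_*\le4\sum\kappa_k$. Moreover $|\det\tilde J|=|\det J|$. Let $\tilde t_i$ and $t_i$ be the singular values of $\tilde J^{-1}$ and $J^{-1}$. Since $t-1-\log t\ge0$ and $t-1\le(t^2-1)/2$,

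$$\log\|\tilde J\|_{\rm op}-1\le\sum_i(\tilde t_i-1-\log\tilde t_i)\le4\sum\kappa_k+\sum_i(t_i-1-\log t_i)\le4\sum\kappa_k+\mathcal D(J).\qquad\square$$

**Lemma B.5** (Effective number of modes). *If $\nu=\sum_{i=1}^M\pi_i\mathcal N(\mu_i,S_i)$, then $\mathsf N\le\sum_i\det(I+S_i/\sigma_K^2)$. If $\nu$ is supported on $M$ balls of radius $\sigma_K$, then $\mathsf N\le e^4M$.*

*Proof.* Let $\nu=\sum_i\pi_i\nu_i$. Bounding $\rho_K$ below by its $i$-th summand gives $\mathsf N(\nu)\le\sum_i\mathsf N(\nu_i)$. For Gaussian $\nu_i$, direct integration gives $\mathsf N(\nu_i)=\det(I+S_i/\sigma_K^2)$. In general, convexity of $t\mapsto1/t$ gives $\mathsf N(\nu_i)\le\mathbb E\exp(|X-X'|^2/\sigma_K^2)$ for independent $X,X'\sim\nu_i$. This is at most $e^4$ if $\nu_i$ is supported on one ball. $\square$

## C. Gaussian Mixture Hessian Control

Write $\nu=\int\mathcal N(\mu_\iota,S_\iota)\,\pi(d\iota)$. We use two such representations.

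- The **point representation** has label $\iota=X$ and $S_\iota=0$. For it we assume $N\ge\mathsf N$.
- The **component representation** of a finite mixture has $\iota\in\{1,\dots,M\}$. For it we assume $N\ge M$.

Fix $k$ and drop it from the notation. Given $\iota$, the vector $Z$ has a Gaussian density $\rho_\iota$ with precision $P_\iota\preceq I$. Put $r_\iota=\rho_\iota/\rho$ and $V=\nabla\log r_\iota(z)$, so that $\mathbb E_zV=0$. In the point representation, $V=uX-f(z)$.

In both representations $\mathbb E\,r_\iota(Z)\le N$. This follows from the data processing inequality for $\chi^2$ in the first, and from $r_i\le1/\pi_i$ in the second. Define

$$\Omega_k=\big\{z:\ \mathbb E_ze^{|V|^2/64}\le e^{2\ell},\ \ \mathbb E_z|G|^2\le2d+4\ell\big\}.$$

**Lemma C.1.** $\rho_k(\Omega_k^c)\le2e^{-\ell}$.

*Proof.* Let $p,p'$ be Gaussian densities with precisions $P,P'\preceq I$ and scores $v,v'$. We first show

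$$\int\sqrt{pp'}\;e^{|v-v'|^2/32}\le1. \tag{12}$$

Put $\bar P=(P+P')/2$ and $D=\frac12\bar P^{-1/2}(P-P')\bar P^{-1/2}$. The function $\sqrt{pp'}$ is a multiple of a Gaussian density with precision $\bar P$. At its mode $\bar z$ we have $v=-v'=:b$. Its total mass is

$$\det(I-D^2)^{1/4}\exp\big(-\tfrac14b^\top(P^{-1}+P'^{-1})b\big)\le\det(I-D^2)^{1/4}e^{-|b|^2/2}.$$

At $z=\bar z+\bar P^{-1/2}\zeta$ we have $v-v'=2b-2\bar P^{1/2}D\zeta$, so $|v-v'|^2\le8|b|^2+8|D\zeta|^2$. For $\zeta\sim\phi$,

$$\mathbb Ee^{|D\zeta|^2/4}=\det(I-D^2/2)^{-1/2}\le\det(I-D^2)^{-1/4}.$$

This proves (12).

Now let $\iota,\iota'$ be independent posterior draws given $Z$, with corresponding vectors $V,V'$. Averaging (12) over $\pi\otimes\pi$ gives

$$\mathbb E\big[e^{|V-V'|^2/32}(r_\iota r_{\iota'})^{-1/2}\big]\le1 .$$

Also $\mathbb E(r_\iota r_{\iota'})^{1/2}\le N$. By the Jensen and Cauchy–Schwarz inequalities, $\mathbb Ee^{|V|^2/64}\le\mathbb Ee^{|V-V'|^2/64}\le\sqrt N$. Finally, $\mathbb E\exp(\mathbb E_Z|G|^2/4)\le2^{d/2}$. By Markov's inequality, each condition in $\Omega_k$ fails with probability at most $e^{-\ell}$. $\square$

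**Lemma C.2.** *Let $z\in\Omega_k$.*

*(a) For all $\Delta$, $|f(z+\Delta)-f(z)|\le C\ell|\Delta|$. Moreover $\operatorname{tr}\Gamma(z)+\|\Gamma(z)\|_F^2\le C(\ell^2+d)$.*

*(b) In the point representation, $\mathbb E_ze^{|V|^2/(128\ell)}\le e$ and $\|\Gamma(z)\|_F\le\operatorname{tr}\Gamma(z)\le C\ell$. For $|\Delta|\le1$,*

$$|f(z+\Delta)-f(z)-\Gamma(z)\Delta|\le C\ell^{3/2}|\Delta|^2 .$$

*Proof.* Keep $V$ evaluated at $z$, and let $\mathbb E'$ denote the posterior expectation at $z+\Delta$. Relative to the posterior at $z$, this posterior has density proportional to $\exp(\langle V,\Delta\rangle-\frac12\Delta^\top P_\iota\Delta)$. By Jensen's inequality, the normalizing constant is at least $e^{-|\Delta|^2/2}$. The density is therefore at most $\exp(|V|^2/128+33|\Delta|^2)$. Hence $\mathbb E'e^{|V|^2/128}\le e^{2\ell+33|\Delta|^2}$, and

$$\mathbb E'|V|^p\le C(\ell+|\Delta|^2)^{p/2},\qquad p=1,2,3. \tag{13}$$

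Differentiating the mixture density gives

$$f(z+\Delta)-f(z)=\mathbb E'[V+(I-P_\iota)\Delta],\qquad \Gamma(z+\Delta)=\mathbb E'[I-P_\iota]+\operatorname{Cov}'(V-P_\iota\Delta).$$

With (13), the first identity proves the Lipschitz bound for $|\Delta|\ge1$, and the second proves it for $|\Delta|\le1$. At $\Delta=0$, the second identity gives the trace and Frobenius bounds in (a). It also gives those in (b), where $P_\iota=I$.

The exponential moment in (b) follows from the definition of $\Omega_k$ by Jensen's inequality. Finally, in the point representation, $\nabla^2f(z+\Delta)$ is the third central moment tensor of $V$ under $\mathbb E'$. By (13), its norm is at most $C\ell^{3/2}$ for $|\Delta|\le1$. Taylor's formula completes the proof. $\square$
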